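# Noise-driven waves of the dendritic membrane potential: Hillenbrand's model on a tree at high input rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillenbrand found that Poisson input makes a point neuron oscillate when each postsynaptic potential is scaled by the driving force at its onset. He suggested that an extended neuron would carry waves. I keep his rule, use the exact responses of a finite passive dendritic tree to exponential synaptic currents, and determine the limit of high input rate $\lambda$. The synaptic parameters are bounded, and the input density is piecewise continuous and bounded away from zero. A *plateau* is an open part of the tree on which the amplitude-weighted input density is constant. (i) Without plateaus, the variance stays bounded at all sufficiently high rates, whatever the synaptic strength. With plateaus, there is a sharp critical strength. Below any such critical strength, two limit theorems hold for finite-dimensional distributions. (ii) Where the density is continuously differentiable with nonzero slope and reversal potentials differ, the potential approaches a universal Gaussian wave field. Its frequency, wave number, and amplitude are of orders $\lambda^{1/2}$, $\lambda^{1/6}$, and $\lambda^{-1/12}$. Exactly two thirds of its power travels down the slope. (iii) On a plateau, the envelope of the oscillation converges to the solution of a complex stochastic heat equation with multiplicative noise.

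## I. Introduction

Between action potentials, the membrane of a cortical neuron is driven by thousands of synapses spread over its dendrites. Hillenbrand [1] described this state by a sum of postsynaptic potentials (PSPs), each proportional to the driving force at the moment of input. Since a PSP takes time to rise, the potential overshoots. Poisson input alone then sustains an oscillation whose frequency grows like the square root of the input rate. The same feedback limits the synaptic strength: at high rates, the variance converges only if his amplitude factor satisfies $\gamma<4/e$.

That model has no spatial extent, and conduction enters only through a first-order expansion in delays. Reference [1] suggests that waves should form when conduction times matter. To my knowledge, this suggestion has not been examined. Theories of stochastic dendrites with instantaneous synapses [2] or Gaussian conductance noise [3] do not contain the delayed feedback in question.

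Here I put Hillenbrand's rule on an arbitrary finite passive tree and treat conduction exactly. Under the assumptions of Sec. II, the behavior at high rates turns out to be governed by the spatial profile of the input. The instability of the point neuron, and its oscillations of finite amplitude, survive only where the profile is exactly flat (Theorems 1 and 4). In the stable regime, a sloping profile produces traveling waves whose rescaled law depends neither on the tree nor on the synapses (Theorems 2 and 3). Stability always means boundedness of the variance.

## II. Modeling synaptic responses on a tree

The neuron is a connected tree $\mathcal T$ with finitely many edges of finite electrotonic length. Time is measured in membrane time constants, and the resting potential is zero. The measure $dx$ is membrane area, which on each edge is a positive constant times length. The norm of $L^2(dx)$ is $\|\cdot\|$.

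The space $H^1$ consists of the continuous functions with $\|f\|_{H^1}^2:=\|f'\|^2+\|f\|^2<\infty$. The cable operator $L$ is defined by the quadratic form $\|f'\|^2$. It acts as $-\partial_x^2$, with sealed ends and conservation of current at branch points. I use three standard facts. Bounded sets of $H^1$ are relatively compact in the uniform norm, the $j$th eigenvalue of $L+1$ is at least $cj^2$, and
$$\|f\|_\infty^2\le C\|f\|\,\|f\|_{H^1}.\tag{1}$$
Constants $c,C>0$ may change from line to line and do not depend on the input rate.

A current $e^{-\mu t}$ injected at $y$ evokes at $x$ the PSP
$$K_\mu(x,y,t):=\int_0^t du\;e^{-\mu(t-u)}\,e^{-u(L+1)}(x,y).\tag{2}$$
This function is bounded and continuous and vanishes at $t=0$. Starting from rest, the membrane potential is defined recursively by
$$V(x,t)=\sum_{0<t_i<t}a_i\,[s_i-V(x_i,t_i)]\,K_{\mu_i}(x,x_i,t-t_i).\tag{3}$$
The $i$th input has time $t_i$, site $x_i$, amplitude $a_i$, reversal potential $s_i$, and decay rate $\mu_i$. For an isopotential cell of area $|\mathcal T|$ and $\mu=1$, the PSP is $te^{-t}/|\mathcal T|$. Equation (3) is then the model of Ref. [1] with $\tau=1$ and $e\gamma=a/|\mathcal T|$.

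The inputs form a Poisson process $N$ on the whole time axis, with intensity $\lambda\,dt\,dx\,\pi_x(da,ds,d\mu)$. I write $\langle f\rangle_x:=\int f\,d\pi_x$ and use $\mathbb E$ for expectations.

**Standing assumptions.** The measures $\pi_x$ do not depend on $\lambda$ and are supported in one compact subset of $(0,\infty)\times\mathbb R\times(0,\infty)$. Their masses lie between two positive constants. They are weakly continuous in $x$ outside a finite set. Finally, $\int dx\,\langle s^2\rangle_x>0$, since otherwise $V\equiv0$.

The relevant stimulus parameters are the following functions of $x$:
$$w:=\langle a\rangle^{1/2},\quad \kappa:=\frac{\langle a^2\rangle}{\langle a\rangle},\quad \bar\mu:=\frac{\langle a\mu\rangle}{\langle a\rangle},\quad \bar s:=\frac{\langle as/\mu\rangle}{\langle a/\mu\rangle},\quad D:=\frac{\langle a^2(s-\bar s)^2\rangle}{\langle a\rangle}.\tag{4}$$
Thus $w^2$ is the amplitude-weighted input density, and $D(x)>0$ exactly when the reversal potentials at $x$ are not all equal. Put $\Omega:=\sqrt\lambda$. The local oscillation frequency will be $\omega(x):=\Omega w(x)$.

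Let $F$ be the closed set of points that have no neighborhood on which $w$ is almost everywhere constant. The connected components of $\mathcal T\setminus F$ are the **plateaus**. Let $L_F$ be the cable operator clamped to zero on $F$. Its form domain is $H^1_F:=\{f\in H^1:f|_F=0\}$, and it does not couple different plateaus.

## III. Analysis and results

We first absorb the mean feedback into an effective PSP. The results then follow from two propositions on this effective PSP at high rates, which are proved in the Appendix.

### A. Resolvent formulation of the dynamics

Let $\epsilon_0:=\frac12\min(1,\min\mu)$. For $\operatorname{Re}z\ge-\epsilon_0$ define
$$q_z(x):=z+1+\lambda\Big\langle\frac a{z+\mu}\Big\rangle_x,\qquad G_z:=(L+q_z)^{-1}.\tag{5}$$
Here $\operatorname{Re}q_z\ge1+\operatorname{Re}z\ge\frac12$. By the Lax–Milgram lemma, $G_z:H^{-1}\to H^1$ exists and is analytic in $z$. Its kernel $G_z(x,y)=(G_z\delta_x)(y)$ is continuous and symmetric.

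**Lemma 1.** *Let $\operatorname{Re}q\ge0$.*

*(a) Suppose $(L+q)g=\delta_x$ or $(L_F+q)g=\delta_x$. If, for one choice of sign, $\operatorname{Re}q\pm\operatorname{Im}q\ge Q\ge\frac12$ almost everywhere on $\{g\neq0\}$, then $\|g\|_\infty\le CQ^{-1/2}$ and $\|g\|^2\le CQ^{-3/2}$.*

*(b) Suppose $(L+q)v=f$, and let $\chi$ be a real Lipschitz function vanishing on the support of $f$. Then $\|\chi v'\|\le2\|\chi'v\|$ and $\int\operatorname{Re}q\,\chi^2|v|^2\le\|\chi'v\|^2$.*

*Proof.* (a) Testing the equation with $g$ gives $\|g'\|^2+Q\|g\|^2\le\sqrt2\,\|g\|_\infty$. By Eq. (1), the left side is at least $cQ^{1/2}\|g\|_\infty^2$. Both bounds follow.

(b) Testing with $\chi^2v$ gives $\|\chi v'\|^2+\int\operatorname{Re}q\,\chi^2|v|^2\le2\|\chi v'\|\|\chi'v\|$. ∎

At fixed $\lambda$, the function $q_z-z$ is bounded, so Lemma 1(a) gives $G_z(x,y)=O(|z|^{-1/2})$. We may therefore define the effective PSP
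$$R_\mu(x,y,t):=\frac1{2\pi}\int_{-\infty}^\infty d\nu\;e^{i\nu t}\,\frac{G_{i\nu}(x,y)}{i\nu+\mu}.\tag{6}$$
It is real and jointly continuous. Shifting the contour shows that it vanishes for $t\le0$ and is uniformly $O(e^{-\epsilon_0t})$ at fixed $\lambda$.

Let $\tilde N$ be $N$ minus its intensity, and write
$$(R\star f\tilde N)(x,t):=\int R_\mu(x,y,t-u)\,f\;\tilde N(du,dy,da,ds,d\mu),$$
where fields inside $f$ are evaluated at $(y,u)$. Let $\mathcal A$ and $\mathcal B$ be the causal convolution operators with kernels $\lambda\langle aK_\mu\rangle_y$ and $\lambda\langle aR_\mu\rangle_y$. The Laplace transforms of $1+\mathcal A$ and $1-\mathcal B$ are $(L+1+z)^{-1}(L+q_z)$ and $G_z(L+1+z)$. Hence
$$(1-\mathcal B)(1+\mathcal A)=1,\qquad(1-\mathcal B)K_\mu=R_\mu.$$
In Eq. (3), split $N$ into $\tilde N$ and its intensity, move $\mathcal AV$ to the left, and apply $1-\mathcal B$. This gives the pathwise identity
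$$V=M+R\star1_{u>0}\,a(s-V)\tilde N,\qquad M(x,t):=\lambda\int_0^tdu\int dy\,\langle asR_\mu(x,y,u)\rangle_y.\tag{7}$$

### B. Mean membrane potential

After $n$ inputs we have $|V|\le C^n$, so all moments of $V$ are bounded on bounded time intervals. Also, $V$ is continuous and adapted. The stochastic integral in Eq. (7) therefore has mean zero, and $\mathbb EV=M$. At every rate, the mean converges uniformly as $t\to\infty$ to
$$\bar V:=\lambda G_0\langle as/\mu\rangle=G_0[(q_0-1)\bar s].\tag{8}$$

The maximum principle gives $G_0(x,y)>0$, and $G_0q_0=1$. Thus $G_0(x,y)q_0(y)\,dy$ is a probability measure, and $|\bar V|\le\max|s|$. For large $\lambda$ we have $c\lambda\le q_0\le C\lambda$. By the two parts of Lemma 1, the mass of this measure beyond a fixed distance from $x$ is $O(\lambda\cdot\lambda^{-1/2}\lambda^{-3/4})$. Consequently $\bar V\to\bar s$ as $\lambda\to\infty$, locally uniformly outside the finite set of discontinuities.

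### C. Variance of the membrane potential

On bounded Borel functions with the uniform norm, define
$$T_\lambda f(x):=\lambda\int_0^\infty dt\int dy\,\langle a^2R_\mu(x,y,t)^2\rangle_y\,f(y).\tag{9}$$
This positive operator is compact by the Arzelà–Ascoli theorem. Let $r_\lambda$ be its spectral radius. For predictable fields $X$, put $\mathcal JX:=-R\star aX\tilde N$. By the Itô isometry, $\mathbb EX(y,u)^2\le f(y)$ for all $y,u$ implies $\mathbb E(\mathcal JX)^2\le T_\lambda f$.

**Lemma 2.** *We have $\sup_{x,t}\operatorname{var}V(x,t)<\infty$ if and only if $r_\lambda<1$. In that case*
$$U:=\sum_{n\ge0}\mathcal J^nU_1,\qquad U_1:=R\star a(s-\bar V)\tilde N,\tag{10}$$
*is a centered field, stationary in time, and $\sup_x\mathbb E|V-\bar V-U|^2\to0$ as $t\to\infty$.*

*Proof.* Let $r_\lambda<1$. The series (10) converges geometrically in mean square. Set $X:=V-M$ for $t>0$ and $X:=0$ otherwise. By Eq. (7), $X=X_1+\mathcal JX$ with $X_1:=R\star1_{u>0}\,a(s-M)\tilde N$. Iteration on bounded time intervals gives $X=\sum_n\mathcal J^nX_1$, so the variance is bounded. Since $R$ decays exponentially and $M\to\bar V$, each $\mathcal J^n(X_1-U_1)$ tends to zero in mean square as $t\to\infty$, uniformly in $x$. The geometric bound lets us sum over $n$.

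Conversely, let the variance be bounded, and put $f(x):=\liminf_{t\to\infty}\operatorname{var}V(x,t)$. The Itô isometry and Fatou's lemma give $f\ge f_0+T_\lambda f$, where $f_0:=\mathbb EU_1^2$ is continuous.

Suppose $f_0(x)=0$ for some $x$. Since $\int dt\,R_\mu(x,y,t)=G_0(x,y)/\mu>0$, almost every input then has $s=\bar V(y)$. It follows that $(L+1)\bar V=\lambda\langle a(s-\bar V)/\mu\rangle=0$. So $\bar V=0$ and $s=0$, which is excluded.

Hence $\inf f_0>0$, and $T_\lambda f\le(1-\epsilon)f$ for some $\epsilon>0$. As $f$ is bounded above and away from zero, $r_\lambda<1$. ∎

The field $U$ is a shift-covariant function of the Poisson process, so it is ergodic. Its covariances are therefore also time averages along almost every individual trajectory.

To describe high rates, let $p_t(x,y)$ be the kernel of $\exp[-\frac t2(L_F+1+\bar\mu)]$. It is positive when $x$ and $y$ lie on the same plateau and zero otherwise. Define
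$$T_\infty f(x):=\frac12\int_0^\infty dt\int dy\;p_t(x,y)^2\,\kappa(y)f(y),\tag{11}$$
with spectral radius $r_\infty$. By Lemma 1(a),
$$\hat p_\eta:=\int_0^\infty dt\,e^{-i\eta t}p_t(x,\cdot)=2(L_F+1+\bar\mu+2i\eta)^{-1}\delta_x,\qquad\|\hat p_\eta\|^2\le C(1+|\eta|)^{-3/2}.\tag{12}$$
For a kernel $W$, which may depend on $\mu$, write
$$[W]_x^2:=\int_0^\infty dt\int dy\,\langle|W_\mu(x,y,t)|^2\rangle_y.$$

**Proposition 1.** *Let $P(x,y,t):=p_t(x,y)\sin[\omega(y)t]/w(y)$. Then $\sup_x[\Omega R-P]_x\to0$ as $\lambda\to\infty$.*

**Theorem 1.** *Under the standing assumptions, the following hold as $\lambda\to\infty$.*

*(a) $r_\lambda\to r_\infty$. Hence, at all sufficiently high rates, the variance is bounded if $r_\infty<1$ and unbounded if $r_\infty>1$.*

*(b) $r_\infty=0$ if and only if there is no plateau. Multiplying all amplitudes by a common factor multiplies $r_\infty$ by that factor.*

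*(c) If $r_\infty<1$, then $\mathbb EU(x,t)^2$ converges uniformly to $\sigma^2:=\sum_{n\ge1}T_\infty^n(D/\kappa)$. This function vanishes on $F$. It is positive on every plateau on which $D$ is not almost everywhere zero.*

*Proof.* By Eq. (12), $[P]_x$ is uniformly bounded. By Proposition 1 and the Cauchy–Schwarz inequality, replacing $\lambda R^2$ by $P^2$ in Eq. (9) changes the operator by $o(1)$ in norm. Now
$$\langle a^2\rangle P^2=\tfrac12\kappa\,p_t^2\,(1-\cos2\omega t),$$
where $\omega$ is the frequency of the plateau containing $x$. The cosine term is negligible uniformly in $x$, because
$$\int dy\,\Big|\int_0^\infty dt\,p_t(x,y)^2e^{-2i\omega t}\Big|\le\frac1{2\pi}\int d\eta\,\|\hat p_\eta\|\,\|\hat p_{2\omega-\eta}\|=O(\Omega^{-1/2}).$$
Thus $\|T_\lambda-T_\infty\|\to0$, and $T_\infty$ is compact. The spectral radius is upper semicontinuous, and isolated eigenvalues persist under small perturbations [4, Sec. IV.3]. It is therefore continuous at a compact operator. This proves (a).

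Without plateaus, $T_\infty=0$. If there is a plateau, the kernel of $T_\infty$ is bounded below by a positive constant on $J\times J$ for some small interval $J$, so $r_\infty>0$. Scaling the amplitudes scales $\kappa$ and leaves $F$ and $\bar\mu$ unchanged. This proves (b).

For (c), the Itô isometry gives $\mathbb EU^2=\sum_{n\ge0}T_\lambda^nf_0$. Since some power of $T_\infty$ has norm less than one, there is $\varrho<1$ such that
$$\|T_\lambda^n\|\le C\varrho^n\quad\text{for all }n\text{ and all large }\lambda.\tag{13}$$
The functions $T_\infty(\bar V-\bar s)^2$ tend to zero pointwise by dominated convergence, and hence uniformly by compactness. So
$$\|T_\lambda(\bar V-\bar s)^2\|_\infty\to0.\tag{14}$$
We may thus replace $\bar V$ by $\bar s$ in $f_0$. The first step of the proof then gives $f_0\to T_\infty(D/\kappa)$ uniformly, and Eq. (13) yields (c). ∎

For comparison with Ref. [1], take a uniform input density, a single amplitude $a$, and $\mu=1$. The whole tree is then one plateau. The kernel of $T_\infty$ is symmetric, and its row integrals are $\frac a2(L+2)^{-1}(x,x)$. Therefore
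$$\frac a{2|\mathcal T|}\operatorname{tr}(L+2)^{-1}\le r_\infty\le\frac a2\max_x\,(L+2)^{-1}(x,x).$$
Both bounds tend to $e\gamma/4$ when the tree shrinks at fixed $e\gamma=a/|\mathcal T|$, which recovers the condition $\gamma<4/e$. By Theorem 1, an arbitrarily slight change of the density that leaves no plateau removes this restriction at high rates. How high the rate must be depends on the profile and on the amplitudes.

### D. Noise-driven traveling waves

Fluctuations on $F$ become small, and we now magnify them. Let $x_0$ be an interior point of an edge with area $A_0$ per unit length. Assume that near $x_0$ the measures $\pi_x$ are weakly continuous, that $w$ is of class $C^m$ for some $m\ge1$, and that
$$w(x_0+y)=w_0+b\,y^m+o(y^m),\qquad b\ne0.\tag{15}$$
A slope corresponds to $m=1$, and a nondegenerate extremum to $m=2$. Put
$$\omega_0:=\Omega w_0,\qquad\ell:=(\Omega|b|)^{-1/(m+2)},\qquad\beta:=\operatorname{sgn}b.$$
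Note that $\ell\to0$ and $\Omega\ell^2\to\infty$. Fix a small open interval $I$ centered at $x_0$ on which $|(w^2)^{(m)}|\ge c$. Then $I\subset F$.

Let $h_t(y,y')$ be the kernel of $e^{-tH}$, where $H:=-\frac12\partial_y^2-i\beta y^m$ acts on $L^2(\mathbb R)$.

**Proposition 2.** *We have $\|h_t(y,\cdot)\|_{L^2(\mathbb R)}\le Ct^{-1/4}e^{-ct}$. Let $A_0=1$, fix $y\in\mathbb R$, and put $x:=x_0+\ell y$. Define*
$$P^0(x,x_0+\ell y',t):=\frac1{\ell w_0}\operatorname{Im}\big[e^{i\omega_0t}h_{t/\ell^2}(y,y')\big]$$
*when the second argument lies in $I$, and $P^0:=0$ otherwise. Then*
$$[\Omega R-P^0]_x^2=o(\ell),\qquad\sup_{x',t,\mu}|R_\mu(x,x',t)|=O(\Omega^{-1/2}).$$

Let $\xi$ be circular complex Gaussian white noise on $\mathbb R^2$, with $\mathbb E|\xi(A)|^2$ equal to the area of $A$. The field
$$Z(y,\tau):=\int_{u<\tau}h_{\tau-u}(y,y')\,\xi(dy',du)$$
is the time-stationary solution of
$$\partial_\tau Z=\tfrac12\partial_y^2Z+i\beta y^mZ+\xi.\tag{16}$$

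**Theorem 2.** *Assume $r_\infty<1$, which is automatic without plateaus, and let $x_0$ be as above. Fix $y_1,\dots,y_n$, and choose times $t_j=t_j(\lambda)$ with $t_j/\ell^2\to\tau_j$ and $e^{i\omega_0t_j}\to e^{i\theta_j}$. Then*
$$\ell^{-1/2}\,U(x_0+\ell y_j,t_j)\longrightarrow\sqrt{D(x_0)/A_0}\;\operatorname{Re}\big[e^{i\theta_j}Z(y_j,\tau_j)\big]\tag{17}$$
*jointly in distribution as $\lambda\to\infty$, and the covariances converge as well.*

Since $\omega_0\ell^2\to\infty$, the slow times $\tau_j$ and the phases $\theta_j$ can be prescribed independently.

*Proof.* Divide $dx$ and all amplitudes by $A_0$, and multiply $\pi_x$ by $A_0$. This leaves $V$ and $w$ unchanged and divides $D$ by $A_0$. So we may assume $A_0=1$.

Write $U=U_1+\mathcal JU$ and $x_j:=x_0+\ell y_j$. By Proposition 2, the measures
$$\ell^{-1}\lambda\int_0^\infty dt\,\langle a^2R_\mu(x_j,x',t)^2\rangle_{x'}\,dx'$$
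have bounded mass, and their mass outside any fixed neighborhood of $x_0$ tends to zero. By Theorem 1(c), $\mathbb EU^2$ is bounded and tends to zero uniformly on $I$. Hence
$$\mathbb E(\mathcal JU)(x_j,t_j)^2=(T_\lambda\mathbb EU^2)(x_j)=o(\ell),$$
and it suffices to treat $U_1$.

A compensated Poisson integral of a deterministic function $f$ satisfies $\mathbb Ee^{i\int f\,d\tilde N}=\exp\int(e^{if}-1-if)$, where the last integral is against the intensity. Such integrals are therefore asymptotically jointly Gaussian if the integrands tend to zero uniformly and the covariances converge. The integrand of $\ell^{-1/2}U_1(x_j,t_j)$ is $O[(\ell\Omega)^{-1/2}]$, which tends to zero.

In the covariances, Proposition 2 lets us replace $\Omega R$ by $P^0$. By Sec. III B, we may then replace $\langle a^2(s-\bar V)^2\rangle/w_0^2$ by $D(x_0)$. After rescaling, the $(j,l)$ covariance is
$$D(x_0)\iint du\,dy'\;\operatorname{Im}E_j\,\operatorname{Im}E_l+o(1),\qquad E_j:=e^{i\omega_0(t_j-\ell^2u)}\,h_{t_j/\ell^2-u}(y_j,y'),$$
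with $h_t:=0$ for $t\le0$. Use $2\operatorname{Im}E_j\operatorname{Im}E_l=\operatorname{Re}(E_j\bar E_l)-\operatorname{Re}(E_jE_l)$ and the continuity of translations in $L^2$. The second term oscillates in $u$ at frequency $2\omega_0\ell^2\to\infty$, so its integral vanishes by the Riemann–Lebesgue lemma. The first term gives
$$\tfrac12D(x_0)\operatorname{Re}\big[e^{i(\theta_j-\theta_l)}\,\mathbb E\,Z(y_j,\tau_j)\overline{Z(y_l,\tau_l)}\big].$$
Because $Z$ is circular, this is the covariance of the right side of Eq. (17). ∎

Now let $m=1$, and orient the edge so that $w$ increases with $y$. A Fourier component $e^{iky}$ of the envelope $Z$ produces crests along the lines $\omega_0t+ky=\text{const}$. It travels toward lower input density exactly when $k>0$.

**Theorem 3.** *For $m=1$ and $\beta=1$, the field $Z(\cdot,\tau)$ is stationary in space, with*
$$\mathbb E\,Z(y,\tau)\overline{Z(0,\tau)}=\int\frac{dk}{2\pi}\,e^{iky}S(k),\qquad S(k)=\int_{-\infty}^kdu\;e^{(u^3-k^3)/3}.\tag{18}$$
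*Exactly two thirds of the power travels toward lower density:*
$$\int_0^\infty dk\,S(k)=\frac23\int_{-\infty}^\infty dk\,S(k).\tag{19}$$
*Moreover, under the assumptions of Theorem 2 with $m=1$,*
$$\lim_{\lambda\to\infty}|\omega'(x_0)|^{1/3}\;\mathbb EU(x_0,t)^2=\frac{\Gamma(1/3)^2}{4\pi\,3^{1/3}}\,\frac{D(x_0)}{A_0}.\tag{20}$$

*Proof.* The time integral of a Brownian bridge from $y$ to $y'$ of duration $t$ is Gaussian, with mean $t(y+y')/2$ and variance $t^3/12$. The Feynman–Kac formula gives
$$h_t(y,y')=(2\pi t)^{-1/2}\exp\Big[-\frac{(y-y')^2}{2t}+\frac{it(y+y')}2-\frac{t^3}{24}\Big].$$
The equal-time covariance thus depends only on the separation $y$ and equals
$$\int_0^\infty dt\,(4\pi t)^{-1/2}\exp\Big[-\frac{y^2}{4t}+\frac{ity}2-\frac{t^3}{12}\Big].$$
Its spectral density is $\int_0^\infty dt\,\exp[-t(k-t/2)^2-t^3/12]$. Substituting $u=k-t$ yields Eq. (18).

Divide the half-plane $u<k$ into the sectors
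$$u<k<0,\qquad u<0<k,\qquad0<u<k.$$
The first and third give the same integral of $e^{(u^3-k^3)/3}$, by the symmetry $(u,k)\mapsto(-k,-u)$. Substitute $u=-v^{1/3}k$ in the second sector and $u=v^{1/3}k$ in the third. Up to the common factor $\frac13\int_0^\infty dk\,ke^{-k^3/3}$, the two integrals become
$$\int_0^\infty dv\,v^{-2/3}(1+v)^{-2/3}\qquad\text{and}\qquad\int_0^1dv\,v^{-2/3}(1-v)^{-2/3}.$$
Both equal $\Gamma(1/3)^2/\Gamma(2/3)$. So the three sectors contribute equally, and two of them have $k>0$. This proves Eq. (19).

The integral over the second sector also factorizes as $(\int_0^\infty dk\,e^{-k^3/3})^2=3^{-4/3}\Gamma(1/3)^2$. Hence $\mathbb E|Z|^2=3^{-1/3}\Gamma(1/3)^2/2\pi$. Equation (20) follows from Theorem 2, since $\ell=|\omega'(x_0)|^{-1/3}$ and $\mathbb E(\operatorname{Re}Z)^2=\frac12\mathbb E|Z|^2$. ∎

On a slope with $D(x_0)>0$, the waves thus have wavelength of order $\ell\propto\lambda^{-1/6}$ and amplitude of order $\lambda^{-1/12}$. Their crests move at speeds of order $\omega_0\ell\propto\lambda^{1/3}$. They stay coherent for a number of cycles of order $\omega_0\ell^2\propto\lambda^{1/6}$.

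### E. Oscillations on plateaus

On a plateau, the dependence of PSP amplitudes on the fluctuating potential persists in the limit. Let $\xi_0,\xi_1,\xi_2$ be independent Gaussian space-time white noises on the plateau. The noise $\xi_0$ is real, with intensity $\kappa(x)/4$. The noises $\xi_1$ and $\xi_2$ are circular complex, with intensities $D(x)$ and $\kappa(x)/4$. Consider
$$\partial_tY=-\tfrac12(L_F+1+\bar\mu)Y+\xi_1+iY\xi_0+\bar Y\xi_2\tag{21}$$
in the mild Itô sense on the whole time axis.

The real-linear map $Y\mapsto p\star(iY\xi_0+\bar Y\xi_2)$ acts on bounds for $\mathbb E|Y|^2$ by the operator $T_\infty$. For $r_\infty<1$, Eq. (21) therefore has a unique predictable solution with bounded second moments. It is stationary and given by
$$Y=\sum_{n\ge0}Y_n,\qquad Y_0=p\star\xi_1,\qquad Y_{n+1}=p\star(iY_n\xi_0+\bar Y_n\xi_2).\tag{22}$$

**Theorem 4.** *Assume $r_\infty<1$. Let $x_1,\dots,x_n$ lie on a plateau of frequency $\omega$, and let $t_j\to\tau_j$ and $e^{i\omega t_j}\to e^{i\theta_j}$ as $\lambda\to\infty$. Then, jointly in distribution,*
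$$U(x_j,t_j)\longrightarrow\operatorname{Re}\big[e^{i\theta_j}Y(x_j,\tau_j)\big].$$

*Proof.* By Eq. (13), it suffices to treat finitely many terms of the series (10). Proposition 1 and Eq. (14) let us replace $R$ by $P/\Omega$ and $\bar V$ by $\bar s$ in these terms, with an error that vanishes in mean square.

After this replacement, all integrations run over the given plateau. Use
$$\sin\omega(t-u)=\operatorname{Re}\big[-ie^{i\omega(t-u)}\big],\qquad e^{-i\omega u}\operatorname{Re}(e^{i\omega u}Y)=\tfrac12(Y+e^{-2i\omega u}\bar Y).$$
By induction, the $n$th term equals $\operatorname{Re}(e^{i\omega t}Y_n^\lambda)$. Here $Y_n^\lambda$ is defined by Eq. (22) with the noises
$$\xi_0^\lambda:=\frac a{2\omega}\tilde N,\qquad\xi_1^\lambda:=-\frac{ia(s-\bar s)}\omega e^{-i\omega u}\tilde N,\qquad\xi_2^\lambda:=\frac{ia}{2\omega}e^{-2i\omega u}\tilde N,$$
integrated over $(a,s,\mu)$.

Evaluate these noises on finitely many bounded space-time boxes. The integrands are $O(1/\Omega)$. The covariance density of $\xi_j^\lambda$ with $\overline{\xi_l^\lambda}$ carries the factor $e^{-i(j-l)\omega u}$, and that with $\xi_l^\lambda$ carries $e^{-i(j+l)\omega u}$. Only the nonoscillating terms survive, and they have the intensities stated above. By the criterion used for Theorem 2, the values on boxes converge jointly in distribution to those of $\xi_0,\xi_1,\xi_2$.

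Each $Y_n^\lambda(x,t)$ is a finite sum of time-ordered $(n+1)$-fold integrals against these noises and their conjugates. The integrand is a product of kernels $p$. It does not depend on $\lambda$ and is square integrable by Eq. (12). The Itô isometry bounds the second moment of any such integral by $C^{n+1}$ times the squared $L^2$ norm of its integrand. This bound holds uniformly in $\lambda$ and for the limiting noises.

We may thus replace $t_j$ by $\tau_j$ in the integrands, and approximate them by step functions on products of boxes with disjoint, ordered time intervals. For step functions, the integrals are polynomials in the values of the noises on boxes. These converge jointly, which completes the proof. ∎

## IV. Summary and discussion

For the model of Sec. II at high input rates, the waves suggested in Ref. [1] exist. In the stable regime, a slope in the amplitude-weighted input density turns the noise from differing reversal potentials into Gaussian waves. These carry twice as much power down the slope as up it. Finite amplitudes and a finite critical synaptic strength require a plateau.

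The results have definite limits. They do not decide the borderline case $r_\infty=1$, nor the behavior of individual trajectories when the variance diverges. The scales separate only as small powers of $\lambda$, so the theorems are not quantitative predictions at physiological rates. Synaptic currents are assumed to rise instantaneously.

Most importantly, the driving force is sampled at the onset of each input, as in Ref. [1]. A conductance acting on the instantaneous potential throughout its decay would add a shunt of order $\lambda$. The theorems do not apply to that model.

### A. Frequency gradients in other systems

The damping caused by a frequency gradient is known from spin relaxation in an inhomogeneous field [5] and, in fluid mechanics, as enhanced dissipation. The length $\ell$ and its exponent $1/(m+2)$ occur there [6,7]. Lemma 3 in the Appendix is a local version of resolvent estimates such as those of Ref. [7]. Spectra of the type (18) are familiar from fluctuations in shear flow [8].

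The role of plateaus corresponds to the role of $H^1$ eigenfunctions in the criterion of Constantin, Kiselev, Ryzhik, and Zlatoš [9]. The closest stochastic result that I know is due to Bedrossian, Coti Zelati, and Glatt-Holtz [10]. For a passive scalar with additive, spatially colored noise, they show that limiting invariant measures are supported on the span of those eigenfunctions, and they compute the limits for particular flows.

In the present problem, the noise is multiplicative and concentrated at points, and it also creates the restoring force. The stability threshold therefore requires convergence of the response kernel uniformly in the point of observation, which is Proposition 1. Theorems 2 and 3 identify the field where the unscaled limit is zero. The termwise argument for Theorem 4 follows the method used for directed polymers in Ref. [11].

### B. Waves in neural systems

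Phase waves along a frequency gradient are classical for chains of self-sustained oscillators [12]. The dendrite considered here contains no such oscillators, since both its frequency and the gradient are set by the input.

The term $U_1$ in Eq. (10) is also the response of a quasi-active cable [13], with admittance $q_z$, to additive shot noise. The proof of Theorem 2 applies directly to this term. The law (19) therefore holds for that linear model too, in the same scaling limit.

### C. Hyperpolarization-induced activity

Simulations in Ref. [1] showed that added hyperpolarizing input can promote threshold crossings. Theorem 4 gives a rigorous version for the probability of exceeding a threshold.

Consider two input profiles, both with $r_\infty<1$ and both continuous at $x$. In the first, all reversal potentials equal $s_{\rm dep}>0$. The second adds inputs with $s_{\rm hyp}<0$. Fix a threshold $\vartheta>s_{\rm dep}$.

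For the first profile, $D=0$ and $\bar V\le s_{\rm dep}$. By Theorem 1(c), the stationary probability of exceeding $\vartheta$ at $x$ tends to zero.

Suppose that $x$ lies on a plateau of the second profile, and that the added input is present there. Each term of Eq. (22) contains $\xi_1$ exactly once. Conditionally on $\xi_0$ and $\xi_2$, the variable $\operatorname{Re}Y(x,0)$ is therefore a centered Gaussian. It is not identically zero, because $\operatorname{Re}Y_0(x,0)$ has positive variance and is orthogonal to the other terms. Theorem 4 gives
$$\liminf_{\lambda\to\infty}\mathbb P[\bar V(x)+U(x,0)>\vartheta]\ge\mathbb P[\bar s(x)+\operatorname{Re}Y(x,0)>\vartheta]>0.$$
If $x$ lies on no plateau of the second profile, the probability still tends to zero. For a fixed threshold above $s_{\rm dep}$, the effect thus survives the high-rate limit only on plateaus.

## Appendix

Both propositions are proved with Plancherel's theorem in time. The kernels $R$, $P$, and $P^0$ are real, so only frequencies $\nu\ge0$ need be considered. Write $G:=G_{i\nu}$, $q:=q_{i\nu}$, and $G^F:=(L_F+q)^{-1}$. Throughout, $\lambda$ is large.

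### 1. Frequencies off resonance

Let $B:=[\frac12\inf\omega,\,2\sup\omega]$. Expanding Eq. (5) gives, uniformly for $\nu\in B$ and on $\mathcal T$,
$$q=i\Big(\nu-\frac{\omega^2}\nu\Big)+1+\bar\mu\,\frac{\omega^2}{\nu^2}+O(\Omega^{-1}).\tag{A1}$$
Above $B$ we have $\operatorname{Im}q\ge3\nu/4$. Below $B$,
$$\operatorname{Re}q-\operatorname{Im}q=1-\nu+\lambda\Big\langle a\,\frac{\mu+\nu}{\mu^2+\nu^2}\Big\rangle\ge\frac{\omega^2}{\max\mu+\nu}-\nu\ge\frac{c\lambda}{1+\nu}.$$
Inserting these bounds in Lemma 1(a) and integrating, we obtain, uniformly in $x$,
$$\int_{[0,\infty)\setminus B}d\nu\,\Big[\frac{\lambda\|G\delta_x\|^2}{(1+\nu)^2}+\frac{\|G\delta_x\|_\infty}{1+\nu}\Big]\le C\Omega^{-1/2}.\tag{A2}$$

### 2. Proof of Proposition 1

*Step 1: a bound independent of the rate.* For $\phi\in L^2$, let $\Phi(z):=\int\bar\phi\,G_z\phi$. For $\operatorname{Re}z\ge0$, testing the equation with $G_z\phi$ gives
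$$\operatorname{Re}\Phi(z)\ge\|G_z\phi\|_{H^1}^2,\qquad|\Phi(z)|\le\frac{\|\phi\|^2}{1+\operatorname{Re}z}.$$
For real $z>0$, the Poisson formula for this bounded analytic function yields
$$\frac1\pi\int_{-\infty}^\infty d\nu\,\frac{z^2}{z^2+\nu^2}\operatorname{Re}\Phi(i\nu)=z\operatorname{Re}\Phi(z)\le\|\phi\|^2.$$
Letting $z\to\infty$, we find
$$\int d\nu\,\|G\phi\|_{H^1}^2\le\pi\|\phi\|^2.\tag{A3}$$
The same proof applies to $G^F$.

*Step 2: high spatial modes.* Let $e_j$ be real orthonormal eigenfunctions of $L+1$, and let $\Pi_n$ project onto the modes $n\le j<2n$. Let $\phi$ be the uniform probability density on an interval of length $\epsilon$ that contains $x$ and lies in one edge. By Eq. (A3),
$$\int d\nu\,\|\Pi_nG\phi\|^2\le Cn^{-2}\epsilon^{-1}.$$
By symmetry of $G$, the $j$th coefficient of $G(\delta_x-\phi)$ is $(Ge_j)(x)-\int\phi\,Ge_j$. Its squared modulus is at most $C\epsilon\|Ge_j\|_{H^1}^2$. Using Eq. (A3) again,
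$$\int d\nu\,\|\Pi_nG(\delta_x-\phi)\|^2\le Cn\epsilon.$$
Choose $\epsilon=cn^{-3/2}$ and sum over $n=n_0,2n_0,4n_0,\dots$. This gives
$$\sup_x\int d\nu\sum_{j\ge n_0}|(Ge_j)(x)|^2\le Cn_0^{-1/2}.\tag{A4}$$
Again the same holds for $G^F$.

*Step 3: the response vanishes on $F$.* If $F$ is empty, then $G=G^F$ and we go to Step 5. Otherwise, for each $\epsilon>0$ there is $C_\epsilon$ such that
$$\sup_F|v|\le\epsilon\|v\|_{H^1}+C_\epsilon\|(\alpha^2-w^2)v\|_{H^{-1}}\tag{A5}$$
for all $v\in H^1$ and all $\alpha$ in the fixed compact interval $B/\Omega$.

If this failed, there would be $\alpha_n$ and $v_n$ with $\|v_n\|_{H^1}=1$, $\sup_F|v_n|>\epsilon$, and $(\alpha_n^2-w^2)v_n\to0$ in $H^{-1}$. Along a subsequence, $\alpha_n\to\alpha$ and $v_n\to v$ uniformly. Then $(\alpha^2-w^2)v=0$ almost everywhere, while the continuous function $v$ is nonzero at some point of $F$. So $w=\alpha$ almost everywhere near that point, contradicting the definition of $F$.

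Apply Eq. (A5) to $v=Ge_j$ with $\alpha=\nu/\Omega$. We have $\|v\|_{H^1}\le1$, and Eq. (A1) turns the equation for $v$ into
$$i(\Omega/\alpha)(\alpha^2-w^2)v=e_j-Lv+O(1)\,v.$$
Hence $\|(\alpha^2-w^2)v\|_{H^{-1}}\le C/\Omega$. Since $B$ has length $O(\Omega)$, Eq. (A3) gives
$$\int_Bd\nu\,\sup_F|Ge_j|^2\le2\pi\epsilon^2+CC_\epsilon^2/\Omega.$$
As $\epsilon$ is arbitrary, the left side tends to zero.

*Step 4: comparison with the clamped tree.* The function $v:=(G-G^F)e_j$ equals $Ge_j$ on $F$. It solves the homogeneous equation against all test functions in $H^1_F$. For $\rho>\sup_F|v|$, test with $(1-\rho/|v|)_+v$. The gradient term has nonnegative real part and $\operatorname{Re}q\ge1$, so $|v|\le\rho$ everywhere. Thus
$$\|(G-G^F)e_j\|_\infty\le\sup_F|Ge_j|.$$
Use Step 3 for $j<n_0$ and Eq. (A4) for the remaining modes. Letting first $\lambda$ and then $n_0$ tend to infinity,
$$\sup_x\int_Bd\nu\,\|(G-G^F)\delta_x\|^2\to0.\tag{A6}$$

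*Step 5: the clamped tree.* For $x\in F$, both $G^F\delta_x$ and $P(x,\cdot,\cdot)$ vanish. Let $x$ lie on a plateau of frequency $\omega$, and put $\eta:=\nu-\omega$. The Fourier transform of $P$ is
$$\frac{\hat p_{\nu-\omega}-\hat p_{\nu+\omega}}{2iw}.$$
By Eq. (12), the second term has squared $L^2$ norm $O(\Omega^{-1/2})$ on $\nu\ge0$. So does the first term outside $B$.

The function $G^F\delta_x$ is supported on the plateau of $x$. There, for $\nu\in B$, we have $\operatorname{Im}q=\eta(1+\omega/\nu)+O(\Omega^{-1})$. Lemma 1(a) gives
$$\|G^F\delta_x\|^2\le C(1+|\eta|)^{-3/2}.$$
At fixed $\eta$, the potential $q$ converges uniformly on the plateau to $1+\bar\mu+2i\eta$. The resolvent identity gives $\|G^F\delta_x-\frac12\hat p_\eta\|\to0$. The factor $\Omega/(i\nu+\mu)$ is bounded on $B$ and tends to $1/(iw)$.

These limits are uniform in $x$, in $\mu$, and over the plateaus. Dominated convergence in $\eta$, together with Eqs. (A2) and (A6), proves the proposition. ∎

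### 3. Proof of Proposition 2

Write $\|\cdot\|_J$ for the $L^2$ norm on an interval $J$.

**Lemma 3.** *Let $J$ have length $\ell$, and let $-v''+qv=f$ on $J$. Suppose that a real $\phi\in C^m(J)$ satisfies $|\phi^{(m)}|\ge c_1\ell^{-m-2}$, and that $\ell^2\sup_J|\operatorname{Im}q-\phi|$ is sufficiently small in terms of $m$ and $c_1$. Then, with $C$ depending only on $m$ and $c_1$,*
$$\|v\|_J\le C\big(\ell\|v'\|_J+\ell^2\|f\|_J\big).$$

*Proof.* Divide $J$ into $2m+1$ equal parts. In each of the $m+1$ odd-numbered parts, choose a point that minimizes $|\phi|$. The $m$th divided difference of $\phi$ at these points is a value of $\phi^{(m)}/m!$. Its modulus is also at most $C\ell^{-m}$ times the largest of the minima. Hence on one part $|\phi|\ge c\ell^{-2}$. On that part, $\operatorname{Im}q$ has a fixed sign and modulus at least $c\ell^{-2}/2$.

Let $\chi$ be a cutoff supported in that part, equal to one on its middle third, with $|\chi'|\le C/\ell$. Test with $\chi^2v$ and take imaginary parts:
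$$c\ell^{-2}\|\chi v\|^2\le\|\chi v\|\big(C\ell^{-1}\|v'\|_J+\|f\|_J\big).$$
Combine this with the Poincaré inequality $\|v\|_J\le C(\|\chi v\|+\ell\|v'\|_J)$. ∎

*Step 1: the limiting semigroup.* The closure of $H$ from $C_c^\infty(\mathbb R)$ is maximal accretive [14]. By the Feynman–Kac formula, $h_t$ is symmetric and dominated in modulus by the heat kernel. Wei's form of the Gearhart–Prüss theorem [15, Theorem 1.3] states that every maximal accretive operator on a Hilbert space satisfies
$$\|e^{-tH}\|\le e^{\pi/2-t\Psi},\qquad\Psi:=\inf\{\|(H+i\eta)v\|:\eta\in\mathbb R,\ v\in\operatorname{dom}H,\ \|v\|=1\}.$$
For $v\in C_c^\infty$ and $f:=2(H+i\eta)v$, Lemma 3 on unit intervals gives $\|v\|\le C(\|v'\|+\|f\|)$. Also $\|v'\|^2\le\|f\|\|v\|$. Hence $\Psi>0$. Heat-kernel domination for $t\le1$ and the semigroup property for $t>1$ give the stated bound on $h_t$.

For fixed $y$, put $\tilde g_\eta:=\frac12\int_0^\infty dt\,e^{-i\eta t}h_t(y,\cdot)$. This function lies in $L^2(\mathbb R)$ and solves
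$$-\tilde g_\eta''+2i(\eta-\beta y'^m)\tilde g_\eta=\delta_y.$$
The argument of Lemma 1(b) shows that $\tilde g_\eta'\in L^2(\mathbb R)$. By Plancherel's theorem, $\int d\eta\,\|\tilde g_\eta\|^2<\infty$.

*Step 2: a local resolvent bound.* Let $\nu\in B$, let $f\in L^2$ be supported in the middle half of $I$, and put $v:=Gf$. By Eq. (A1), Lemma 3 applies with $\phi=\nu-\omega^2/\nu$ on every subinterval of $I$ of length $\ell$. Summing over a covering with overlap at most two gives
$$\|v\|_I\le C(\ell\|v'\|+\ell^2\|f\|).$$
Since $\|v'\|^2\le\|f\|\|v\|_I$, it follows that $\|v\|_I\le C\ell^2\|f\|$. Now use Lemma 1(b) with a fixed cutoff that vanishes on the middle half of $I$ and equals one outside $I$. It bounds the norm of $v$ outside $I$ by $C\|v\|_I$. Therefore
$$\|Gf\|\le C\ell^2\|f\|.\tag{A7}$$

*Step 3: domination.* Let $x=x_0+\ell y$, $\nu\in B$, and $\eta:=\ell^2(\nu-\omega_0)$. Constants may now depend on $y$. Put $Q:=q(x_0)+\ell^{-2}$. By Eq. (A1), $\operatorname{Re}Q>0$ and $|Q|\ge c\ell^{-2}(1+|\eta|)$. Within distance $2\ell$ of $x$, we also have $|q-Q|\le C\ell^{-2}$.

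Let $g_0(x'):=e^{-\sqrt Q|x'-x|}/(2\sqrt Q)$. Let $\chi$ be a smooth cutoff on scale $\ell$, equal to one within distance $\ell$ of $x$ and zero beyond $2\ell$. Then
$$(L+q)(\chi g_0)=\delta_x+f,\qquad f=(q-Q)\chi g_0-2\chi'g_0'-\chi''g_0.$$
We have $\|g_0\|\le C|Q|^{-3/4}$ and
$$\|\chi'g_0'\|\le C\ell^{-1}|Q|^{-1/4}e^{-c\ell|Q|^{1/2}}\le C\ell^{-2}|Q|^{-3/4}.$$
So $\|f\|\le C\ell^{-2}|Q|^{-3/4}$. Since $G\delta_x=\chi g_0-Gf$, Eq. (A7) gives
$$\|G\delta_x\|^2\le C\ell^3(1+|\eta|)^{-3/2}.\tag{A8}$$

For $g=G\delta_x$, testing with $g$ gives $\|g\|_{H^1}^2\le\|g\|_\infty$. With Eqs. (1) and (A8), this yields
$$\|g\|_\infty\le C\|g\|^{2/3}\le C|\nu-\omega_0|^{-1/2}.$$
Insert this bound and Eq. (A2) in Eq. (6). The result is $\sup_{x',t,\mu}|R_\mu(x,x',t)|=O(\Omega^{-1/2})$.

*Step 4: convergence.* Fix $\eta$. By Eqs. (15) and (A1),
$$\ell^2q(x_0+\ell y')\to2i(\eta-\beta y'^m)$$
locally uniformly in $y'$. Let $\chi$ now be a fixed smooth, compactly supported function equal to one on $[-1,1]$. For $\rho>|y|+1$, put
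$$g_\rho(x_0+\ell y'):=\ell\,\chi(y'/\rho)\,\tilde g_\eta(y').$$
Then $(L+q)g_\rho=\delta_x+f$. Because $\tilde g_\eta\in H^1(\mathbb R)$, we have $\|f\|\le\ell^{-1/2}[o(1)+C_\eta/\rho]$ as $\lambda\to\infty$. Apply Eq. (A7), and let first $\lambda$ and then $\rho$ tend to infinity:
$$\ell^{-3}\,\big\|G\delta_x-1_I\,\ell\,\tilde g_\eta\big((\cdot-x_0)/\ell\big)\big\|^2\to0.\tag{A9}$$

On $I$, the Fourier transform of $P^0$ is
$$\frac\ell{iw_0}\Big[\tilde g_{\ell^2(\nu-\omega_0)}-\overline{\tilde g_{-\ell^2(\nu+\omega_0)}}\Big].$$
Since $\ell^2\Omega\to\infty$ and $\|\tilde g_\eta\|^2$ is integrable, the second term has squared norm $o(\ell)$ on $\nu\ge0$. So does the first term outside $B$. By Eq. (A2), the transform of $\Omega R$ contributes $O(\Omega^{-1/2})=o(\ell)$ outside $B$.

Within $B$, the factor $\Omega/(i\nu+\mu)$ is bounded and tends to $1/(iw_0)$ at fixed $\eta$, uniformly in $\mu$. Substitute $d\nu=\ell^{-2}d\eta$. By Eqs. (A8) and (A9) and dominated convergence, the contribution of $B$ to $[\Omega R-P^0]_x^2$ is $o(\ell)$ as well. ∎
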